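# Tight Comparison Bounds for Exact and Flow Reranking Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise judgments can certify that a proposed top-$K$ ranking loses at most $\varepsilon$ nDCG against an incumbent. Wang et al. (2026) compare documents that lose exposure with documents that gain it. At $K=10$, their exact gate uses about 9% fewer comparisons than a flow relaxation. We determine the optimal worst-case cost of both gates. At any fixed certification margin, exact costs $\Theta(K)$ comparisons with randomized acquisition and $\Theta(K\log K)$ with deterministic acquisition. Flow costs $\Theta(K^2/\log^2K)$ and $\Theta(K^2)$. No sound verifier improves the exact rates. As the margin shrinks, the exact cost grows polynomially in its inverse. Allowing arbitrary pairs makes this growth at most logarithmic.

## 1 Introduction

A reranking certificate involves two components. A planner chooses comparisons, and a gate decides when the accepted ones bound the loss. Wang et al. (2026) give an exact gate and a cheaper flow gate that ignores growth of the nDCG denominator. On their development queries, exact saves 2.34 of 24.77 comparisons. With a planner tailored to flow, the saving falls to .20 and is not significant.

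These measurements leave two questions open. A better planner might remove the advantage of the exact gate. A better verifier, which also uses the rejected comparisons, might enlarge it.

We answer both in the worst case, with matching upper and lower bounds (Table 1). Optimal planning leaves a nearly linear factor between the gates. No verifier beats the exact gate by more than a constant factor. For both gates, the optimal rate requires randomized planning.

| Gate | Randomized planner | Deterministic planner |
|---|---|---|
| Exact, or the best sound rule | $\Theta(K)$ | $\Theta(K\log K)$ |
| Flow | $\Theta(K^2/\log^2K)$ | $\Theta(K^2)$ |

Table 1: **The gap between the gates survives optimal planning.** Entries are worst-case comparison counts at fixed tolerance and margin.

## 2 The Cost of a Certificate

We use the model of Wang et al. (2026). Let $w_r=1/\log_2(r+1)$, $Z_m=\sum_{r\le m}w_r$, and $f(m)=Z_{\min(m,K)}$. A ranking gives exposure $w_r$ to its document at rank $r\le K$ and zero to the rest. Let $C$ be the union of the two top-$K$ lists. For $d\in C$, let $a_d$ be incumbent exposure minus proposal exposure, and write $a(S)=\sum_{d\in S}a_d$. Then $a(C)=0$ and $|a(S)|\le f(|S|)$. Under hidden gains $g\ge0$, the proposal loses $a^\top g/\mathrm{IDCG}_K(g)$, where the denominator is the best DCG of any ranking.

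The *losers* are $I=\{i:a_i>0\}$ and the *gainers* are $J=\{j:a_j<0\}$. Each side has at most $K$ documents. A question names a *support pair* $(i,j)\in I\times J$. It is accepted if $g_j\ge g_i$ and rejected otherwise. Let $E$ contain the pairs accepted so far, and let $E^*$ contain all *correct* support pairs, those with $g_j\ge g_i$.

A non-empty $S\subseteq C$ is *$E$-closed* if no $(i,j)\in E$ has $i\in S$ and $j\notin S$. Put $v(S)=a(S)/f(|S|)$. The two gates use the bounds

$$
R_{\rm ord}(E)=\max_{S\ E\text{-closed}}v(S),\qquad
b_{\rm flow}(E)=\min\Big\{R_0,\ \max_{S\ E\text{-closed}}a(S)\Big\},
\tag{1}
$$

where $R_0=R_{\rm ord}(\varnothing)$. Wang et al. prove that $R_{\rm ord}(E)$ is the largest loss consistent with $E$, and that $0\le R_{\rm ord}\le b_{\rm flow}$. The inner maximum in $b_{\rm flow}$ equals $L-F(E)$ (Picard, 1976). Here $L=a(I)\le Z_K$, and $F(E)$ is the maximum flow from $I$ to $J$ along $E$ with node capacities $|a_d|$.

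A gate certifies when its bound is at most $\varepsilon$. An instance has *margin* $\gamma$ for that gate if the bound at $E^*$ is at most $\varepsilon-\gamma$. A planner knows the rankings, $\varepsilon$, and $\gamma$, and asks questions adaptively. Its *cost* is the expected number of questions until certification, maximized over instances with margin $\gamma$.

A stopping rule is *sound* if it certifies only when all gains consistent with the answers have loss at most $\varepsilon$. It may use rejections, and it may be told which accepted pairs are ties.

**Theorem 1 (Optimal cost).** *Fix $0<\gamma\le\varepsilon\le1/4$. As $K\to\infty$, the optimal costs are those in Table 1. All four lower bounds hold for disjoint top-$K$ lists and gains with $b_{\rm flow}(E^*)=0$. The lower bounds for the exact gate hold for every sound rule.*

**Proof idea.** The lower bounds hide a small block of accepted pairs among many rejected ones (Section 3). For the exact upper bounds, the margin forces many correct pairs to leave each minimal unsafe set. It also limits the number of heavy losers that lie below few gainers. Sparse questioning therefore suffices, provided the planner stops testing gainers that are too low. Appendices A–C give the two planners. Appendix D gives the randomized flow planner. Asking every pair gives the remaining $O(K^2)$ bound.

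**Why hindsight hides the gap.** Shifting flow alternately around a cycle empties one of its pairs, so some maximum flow is supported on a forest. Whenever flow can certify, fewer than $2K$ correct pairs therefore suffice. Its nearly quadratic cost comes from finding them.

**The saving on a single proposal.** Table 1 compares worst cases. On particular instances the saving approaches the total number of pairs.

**Proposition 1 (One question).** *Fix $0<\varepsilon\le1/4$. For all large $K$, there are two orderings of the same $K$ documents and a family of gains with $b_{\rm flow}(E^*)=0$ on which the exact gate certifies after one fixed question. On this family, flow costs $\Omega(K^2/\log^4K)$ for randomized planners and $\Omega(K^2/\log K)$ for deterministic planners.*

**The price of support pairs.** The exact gate also accepts comparisons outside $I\times J$. These matter most when the margin is small.

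**Theorem 2 (Small margins).** *Fix $0<\varepsilon\le1/4$. For all large $K$ and all $0<\gamma\le\varepsilon$, the optimal cost of the exact gate satisfies the following bounds, with constants depending only on $\varepsilon$.*

1. *For randomized planners it is $\Omega(\min\{K^2,K/\gamma\})$ and $O(K\gamma^{-2}\log^2(2/\gamma))$.*
2. *For deterministic planners it is $\Omega(\min\{K^2,K\log K/\gamma\})$ and at most $\gamma^{-O(1)}K\log K$.*
3. *If arbitrary pairs may be compared, a deterministic planner certifies the same instances with $O(K\log(2/\gamma))$ questions.*

*Both lower bounds hold for every sound rule.*

At margin $1/K$, support pairs thus need $\Theta(K^2)$ questions, while arbitrary pairs need $O(K\log K)$. Appendices B, C, and E prove the theorem.

## 3 Hard Instances

We use the following estimates for $1\le k\le m$, proved in Appendix A:

$$
Z_k\le kw_m\log_2(2em/k),\qquad mw_m\le Z_m\le mw_m(1+6w_m).
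\tag{2}
$$

In particular, $Z_m\le3mw_m$ and $Z_m\sim m/\log_2m$.

**Planted gains.** Fix $B\subseteq I$ and $U\subseteq J$, and put $G=J\setminus U$ and $S_0=B\cup U$. For hidden sets $X\subseteq B$ and $T\subseteq G$, assign these gains:

| Documents | $U$ | $B\setminus X$ | $X\cup T$ | $G\setminus T$ | all others |
|---|---|---|---|---|---|
| Gain | 4 | 3 | 2 | 1 | 0 |

The *null* instance has $X=T=\varnothing$. Only pairs in $X\times T$ have answers that differ from the null answers, even when ties are reported.

Until such a pair is asked, $S_0$ is $E$-closed. Flow then cannot certify if $a(S_0)>\varepsilon$ and $R_0>\varepsilon$. No sound rule can certify if $v(S_0)>\varepsilon$. Indeed, gains $1+\tau$ on $U$, $1$ on $B$, $\tau$ on $G$, and zero elsewhere give the null answers, and their loss tends to $v(S_0)$ as $\tau\to0$.

An $E^*$-closed set with a loser outside $B$ contains $J$, so its weight is non-positive. An $E^*$-closed set of positive weight therefore has all its losers in $B$. It contains $U$, and it contains $T$ if it meets $X$. Hence $b_{\rm flow}(E^*)=0$ whenever

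$$
a(S_0)\le\min\{a(X),-a(T)\}.
\tag{3}
$$

**Lemma 1 (Search cost).** *Let $|B|=m$, $|G|=n$, $1\le k\le m/2$, and $1\le k'<n/2$. In the worst case over $|X|=k$ and $|T|=k'$, reaching a pair in $X\times T$ takes at least*

$$
\frac{mn}{2kk'}\qquad\text{and}\qquad\frac{mn}{8}\min\Big\{1,\frac{\ln(n/(2k'))}{k}\Big\}
$$

*questions for randomized and deterministic planners, respectively.*

*Proof.* With its coins fixed, a planner follows its null run until it reaches $X\times T$. For uniform $X$ and $T$, each question of that run lies in $X\times T$ with probability at most $p=kk'/(mn)$. The expected cost is at least $\sum_{t\ge0}\max\{0,1-tp\}\ge1/(2p)$.

For a deterministic planner, put $x=\frac14\min\{1,\ln(n/(2k'))/k\}$. Consider the first $\lfloor xmn/2\rfloor$ null questions. At least $n/2$ members of $G$ occur in at most $xm$ of them. A uniform $X$ avoids all partners of such a gainer with probability at least

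$$
\prod_{s=0}^{k-1}\Big(1-\frac{xm}{m-s}\Big)\ge(1-2x)^k\ge e^{-4xk}\ge\frac{2k'}{n}.
$$

So for some $X$, at least $k'$ members of $G$ are never compared with $X$. Choose $T$ among them. ∎

For Theorem 1, take disjoint lists $i_1,\dots,i_K$ and $j_1,\dots,j_K$. Then $a_{i_r}=-a_{j_r}=w_r$ and $R_0=1$.

**Flow.** Let $m=\lfloor K/2\rfloor$, $B=\{i_1,\dots,i_m\}$, and $U=\{j_2,\dots,j_m\}$. Then $a(S_0)=1>\varepsilon$. Equation 3 holds with $k=k'=\lceil1/w_K\rceil$. Lemma 1 gives $\Omega(K^2/\log^2K)$ and $\Omega(K^2)$.

**Sound rules with deterministic planners.** Let $k=\lfloor\sqrt K\rfloor$, $B=\{i_1,\dots,i_{2k}\}$, $U=\{j_1,\dots,j_k\}$, and $k'=\lceil k/w_K\rceil$. Now $a(S_0)=Z_{2k}-Z_k\le k$ is the weight of the $k$ lightest members of $B$, so Eq. 3 holds. Also $v(S_0)=(Z_{2k}-Z_k)/Z_{3k}\to1/3>\varepsilon$. Lemma 1 gives $\Omega(K\log K)$.

**Sound rules with randomized planners.** Give gain one to $J$ and zero to $I$, so $b_{\rm flow}(E^*)=0$. After at most $K/2$ questions, the unasked losers form a set $S$ with $|S|\ge K/2$. By Eq. 2, $v(S)\ge1/\log_2(4e)>1/4$. Raising the gains on $S$ to a large common value changes no answer and drives the loss to $v(S)$. This completes the lower bounds of Theorem 1.

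**Proof of Proposition 1.** Let $u=\lfloor K/4\rfloor$. The proposal swaps ranks 1 and 2, and swaps ranks $u+r$ and $3u+r$ for $1\le r\le u$. Call the resulting loser–gainer pairs $(i_0,j_0)$ and $(i_r,j_r)$. Their absolute weights are $c_0=1-w_2>1/4$ and $c_r=w_{u+r}-w_{3u+r}=\Theta(1/\log^2K)$. Thus $R_0>\varepsilon$.

Let $t=O(\log^2K)$ be least with $c_1+\dots+c_t>\varepsilon$. Take $B=\{i_r:0\le r\le u/2\}$ and $U=\{j_0\}\cup\{j_r:t<r\le u/2\}$. Then $\varepsilon<a(S_0)\le1$, and Eq. 3 holds with $k=k'=\lceil1/\min_rc_r\rceil=\Theta(\log^2K)$. Lemma 1 gives both flow bounds.

The pair $(i_0,j_0)$ is always accepted. After that question, every closed set has $a(S)\le\min(|S|,K)\max_{r\ge1}c_r$ and $f(|S|)\ge\min(|S|,K)w_K$. The exact risk is $O(1/\log K)\le\varepsilon$. ∎

## 4 Related Work

The model, both gates, and the exact risk formula are due to Wang et al. (2026), who measure acquisition cost experimentally. Minimal test collections reduce the number of absolute judgments needed to compare systems (Carterette et al., 2006). Sui and Tang (2026) and Kuboyama (2026) study hindsight certificates built from directly observed losses or labels.

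Support pairs resemble the comparisons in the nuts-and-bolts problem. There, expanders give deterministic algorithms (Alon et al., 1994), and randomization does not change the $\Theta(n\log n)$ cost (Bradford, 1995; Komlós et al., 1998). The closest work is bipartite sorting (Goswami and Jacob, 2024), which drops the matching promise and recovers the whole relation at quadratic worst-case cost. Mande et al. (2025) study the interleaved case. Our planted gains enlarge Goswami and Jacob's one-inversion instance to a block. Our flow planner borrows their idea of pivoting on a sampled inversion. The averaging argument in Lemma 1 is standard for the Zarankiewicz problem and dispersers (Kővári et al., 1954; Radhakrishnan and Ta-Shma, 2000). Discarding gainers by expander votes follows the approximate halvers of Ajtai et al. (1983).

## 5 Conclusion

Under optimal planning, exact verification improves on flow by a worst-case factor of $\Theta(K/\log K)$ for deterministic planners and $\Theta(K/\log^2K)$ for randomized ones. A stronger verifier cannot improve these rates. A deterministic system can save a further factor of $\log K$ by randomizing its questions or by comparing arbitrary pairs.

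## Limitations

The results are asymptotic and the constants are large. They do not predict savings at $K=10$ or on typical queries. We assume correct answers and count only comparisons. The deterministic planner uses graphs whose existence is proved probabilistically, and we do not bound its running time.

Table 1 is tight in $K$. Theorem 2 is not tight in $\gamma$: for randomized planners, the exponent of $1/\gamma$ lies between one and two. Without a margin, our planners remain sound but have no subquadratic guarantee.

## A Structure of Instances with a Margin

**Discount estimates.** For $r\le m$, put $x=\log_2(m/r)$. Since $m+1\le(r+1)m/r$,

$$
w_r/w_m\le1+w_rx\le1+x.
$$

Summing over $r\le k$ and using $k!\ge(k/e)^k$ gives the first part of Eq. 2. Substituting the outer bound into the inner one gives $w_r/w_m\le1+w_m(x+x^2)$. The average of $x+x^2$ over $r\le m$ is at most the corresponding integral, $1/\ln2+2/\ln^22<6$. This gives the upper bound on $Z_m$. The lower bound holds because $w$ decreases.

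**Notation.** Order the gainers by non-increasing gain, with ties fixed arbitrarily. Let $J_\ell$ contain the first $\ell$, or all of $J$ if $\ell>|J|$. The neighborhood $N(i)=\{j:(i,j)\in E^*\}$ is a prefix of this order. Its size $q_i$ is the *depth* of loser $i$.

The rest of this appendix and Appendices B and C assume $R_{\rm ord}(E^*)\le\lambda$, where $\lambda=\varepsilon-\gamma$. Depths are hidden, but the planner knows

$$
m_i=\min\big(\{m\le K:a_i>\varepsilon w_m\}\cup\{K\}\big).
$$

Call $S$ *critical* if $v(S)>\varepsilon$ and every loser in $S$ has $m_i\le|S|$.

Define $\delta\in(0,\gamma)$ by $6\delta\log_2(2e/\delta)=\gamma$, so $\delta=\Theta(\gamma/\log(2/\gamma))$. The function $x\log_2(2e/x)$ increases on $(0,1]$, and $f(m)\ge mw_m/2$ for $m\le2K$. Equation 2 therefore gives

$$
f(\lfloor\delta m\rfloor)\le\gamma f(m)/3\qquad(1\le m\le2K).
\tag{4}
$$

**Lemma 2 (Critical witnesses).** *If $E\subseteq E^*$ and $R_{\rm ord}(E)>\varepsilon$, some critical set is $E$-closed. For every critical $S$ of size $m$, there are $X\subseteq S\cap I$ and $T\subseteq J_{2m}\setminus S$ with $|X|,|T|>\delta m$ and $X\times T\subseteq E^*$.*

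*Proof.* Take a smallest $E$-closed $S$ with $v(S)>\varepsilon$, and let $m=|S|$. Deleting a loser $i$ leaves a closed or empty set, so $a_i>\varepsilon(f(m)-f(m-1))$. This gives $m_i\le m$ when $m\le K$. When $m>K$, that inequality is automatic.

Now let $S$ be any critical set of size $m$. Put $k=\lfloor\delta m\rfloor$ and $X=\{i\in S\cap I:|N(i)\setminus S|>k\}$. Suppose $|X|\le k$. Delete $X$ from $S$ and add the neighborhoods of the remaining losers. These are nested, so at most $k$ gainers are added. The result $S'$ is $E^*$-closed or empty. Subadditivity of $f$ and Eq. 4 give the contradiction

$$
a(S)\le a(S')+2f(k)\le\lambda f(m)+3f(k)\le\varepsilon f(m).
$$

Hence $|X|>\delta m$. Let $T$ contain the first $k+1$ gainers outside $S$. ∎

**Lemma 3 (Few shallow losers).** *Let $n(m,q)$ count the losers with $m_i\le m$ and $q_i\le q$. For integers $1\le q\le m<K$,*

$$
n(m,q)\le12\gamma^{-1}\sqrt{qm}+128m^{1-\gamma/3}.
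\tag{5}
$$

*There is also a number $A\ge1$, depending only on $\gamma$, with $A=O(1/\gamma)$ and*

$$
\sum_{i:\,q_i\le q}\frac1{\max\{q,m_i\}}\le A
\tag{6}
$$

*for all integers $q\ge1$. In particular, $n(q,q)\le Aq$.*

*Proof.* Let $k=n(m,q)\ge1$. Each counted loser has $a_i>\varepsilon w_m$. Together with $J_q$ they form an $E^*$-closed set, so

$$
k\varepsilon w_m\le\lambda Z_k+2Z_q.
$$

If $k\gamma w_m\le4Z_q$, then Eq. 2 and $\log_2(2ex)\le3\sqrt x$ for $x\ge1$ give $k\le12\gamma^{-1}\sqrt{qm}$. Otherwise $\lambda Z_k>(\lambda+\gamma/2)kw_m$, so $Z_k/k>(1+\gamma/2)w_m$. By Eq. 2,

$$
\log_2(k+1)-6\le k/Z_k\le(1-\gamma/3)\log_2(m+1).
$$

Thus $k\le128m^{1-\gamma/3}$, proving Eq. 5.

For Eq. 6, group the losers by the least $s\ge0$ with $m_i\le2^sq$. Each member of group $s$ contributes at most $2/(2^sq)$. If $2^sq<K$, Eq. 5 bounds the group's total by $24\gamma^{-1}2^{-s/2}+256\cdot2^{-s\gamma/3}$. At most one other group is non-empty, and it contributes at most 2. The sum is $O(1/\gamma)$. ∎

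## B The Randomized Exact Planner

Let $D=\lceil c\,\delta^{-1}\ln(A/\delta)\rceil$ for a large absolute constant $c$. Give each loser $i$ independent rate-one Poisson clocks: one for each pair $(i,j)$, and one *scan* clock. A ring of $(i,j)$ with $j\in N(i)$ is a *hit*. Successive hits of $i$ are independent and uniform in $N(i)$.

Loser $i$ is active from time zero until its $D$th hit or time $D/m_i$, whichever comes first. While it is active, a pair clock examines its pair, and the scan clock examines all pairs of $i$. To *examine* a pair is to ask it, unless it was already asked or earlier answers force its rejection. Every hit of an active loser thus yields an accepted pair.

We show that one run has expected cost $O(KAD)$ and certifies with probability at least $1/2$. Independent repetition then costs $O(K\gamma^{-2}\log^2(2/\gamma))$.

**Cost.** Let $h_i=\max\{q_i,m_i\}$. The active time $\tau_i$ depends only on the clocks of $i$ and has mean at most $D/h_i$. Up to a stopping time $\sigma\le\tau_i$, a pair $(i,j)$ is examined $2\,\mathbb E\sigma$ times in expectation. Accepted questions therefore cost at most $2Dq_i/h_i\le2D$ per loser.

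To count rejections, fix $j$. List the losers with $j\notin N(i)$ by non-increasing depth. Call $i$ *early* if its scan clock rings by time $1/h_i$ and it has no hit by then. An early loser is scanned by that time. These events are independent, with probability at least $e^{-1}(1-e^{-1/h_i})\ge1/(5h_i)$.

Let $\mathcal E_i$ be the event that no predecessor of $i$ is early. Losers without an early predecessor spend on $j$ at most

$$
\sum_i\Pr(\mathcal E_i)\frac{2D}{h_i}\le10D\sum_i\Pr(i\text{ is the first early loser})\le10D.
$$

Now condition on the clocks of the first early loser $p$ and its predecessors. Put $Q=\max\{q_p,1\}$, so $p$ is scanned by time $1/Q$. Consider a later loser $i$. If $q_p=0$ or $q_i\ge Q/2$, its expected cost on $j$ is at most $2D/h_i\le4D/\max\{Q,m_i\}$.

Otherwise $|N(p)\setminus N(i)|\ge Q/2$. Let $\sigma$ be the first time after $1/Q$ that a clock $(i,j')$ rings with $j'\in N(p)\setminus N(i)$. Then $\mathbb E\sigma\le3/Q$. If $i$ is active at $\sigma$, the answers then imply

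$$
g_j<g_p\le g_{j'}<g_i,
$$

so $(i,j)$ is not asked afterward. Its expected cost is at most $2\min\{3/Q,D/m_i\}\le6D/\max\{Q,m_i\}$. By Eq. 6, the later losers spend at most $6AD$ on $j$. Summing over $j$ gives $O(KAD)$.

**Success.** Suppose the run fails. Lemma 2 gives a closed critical set $S$ of some size $m$, with sets $X$ and $T$. Every $i\in X$ has $m_i\le m$, and all its hits while active lie in $S$. Put $k=\lceil\delta m/4\rceil$. We bound two cases for each $m$.

*Case 1: at least half of $X$ has depth at most $256m$.* Choose $k$ such losers and a $k$-subset $T'$ of $T$. For each chosen loser, either its first $D$ hits miss $T'$, or none of its clocks into $T'$ rings by time $D/m$. For a fixed loser and fixed $T'\subseteq N(i)$, this has probability at most

$$
e^{-Dk/(256m)}+e^{-Dk/m}\le2e^{-\delta D/1024}.
$$

Lemma 3 allows at most $256Am$ candidate losers, and $T'\subseteq J_{2m}$. For large $c$, this case has probability at most

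$$
\Big(\frac{1024eA}{\delta}\cdot\frac{8e}{\delta}\cdot2e^{-\delta D/1024}\Big)^k\le(\delta/100)^k.
$$

*Case 2: more than half of $X$ has depth above $256m$.* List these losers by non-decreasing depth, with a fixed tie order. Let $u_i\le D$ count the distinct gainers that $i$ hits while active and that no predecessor hits while active. Then $\sum_iu_i\le m$.

Delete the longest suffix on which $u_i$ averages more than $D/2$, if one exists. It has fewer than $2m/D\le\delta m/4$ members. The remaining list has length $t\ge k$. On each of its suffixes, $r_i=D-u_i$ averages at least $D/2$.

Fix such a list and such values $u_i$, and reveal the clocks in list order. Put $x_i=m/q_i<1/256$. By the Poisson lower tail, $i$ has fewer than $D$ hits by time $D/m$ with probability at most $(e^{1-1/x_i}/x_i)^D\le x_i^D$. Otherwise $r_i$ of its $D$ hits must land in the set of gainers already seen, which has size at most $m$. This has probability at most $2^Dx_i^{r_i}$. The prescribed values therefore occur with probability at most

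$$
\prod_i2^{D+1}x_i^{r_i}\le\prod_i2^{D+1}x_i^{D/2}.
$$

The inequality is summation by parts: $\ln(1/x_i)$ is positive and non-decreasing, and all suffix sums of $r_i-D/2$ are non-negative.

There are at most $(D+1)^t$ choices of values, and $(D+1)2^{D+1}\le8^D$. Summing over lists of length $t$ gives at most $\Sigma^t/t!$, where

$$
\Sigma=\sum_{i:\,m_i\le m,\ q_i>256m}(64m/q_i)^{D/2}
\le\sum_{s\ge0}512\cdot2^sAm\cdot2^{-(s+2)D/2}
\le1024Am2^{-D}.
$$

Here Lemma 3 bounds each dyadic range of depths. Since $t\ge\delta m/4$, we have $\Sigma^t/t!\le(e\Sigma/t)^t\le(\delta/100)^t$. This case has probability at most $2(\delta/100)^k$.

Each $k$ arises from at most $5/\delta$ values of $m$. The run fails with probability at most $(15/\delta)\sum_{k\ge1}(\delta/100)^k<1/2$. ∎

## C The Deterministic Exact Planner

Put $\Lambda=\ln(4K)$. In this appendix, pairs are counted with multiplicity.

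**Lemma 4 (Probe graph).** *Let $P\subseteq I$, $Y\subseteq J$, $\mu>0$, and $0<\eta\le1/4$. Put $\rho=\Lambda/(\eta\mu)$ and $\Delta=6\rho\mu$. Some multiset of at most $2\rho|P||Y|$ pairs in $P\times Y$ has these properties for every subset $T$ of either side.*

1. *If $|T|\le2\mu$, at most $\eta|T|$ vertices have $\Delta$ or more pairs into $T$.*
2. *If $|T|\ge28\mu$, all but at most $\mu$ vertices of the other side have $\Delta$ or more pairs into $T$.*
3. *If $|T|>4\eta\mu$, every set of more than $4\eta\mu$ vertices of the other side has a pair into $T$.*

*Proof.* Give each pair an independent Poisson multiplicity of mean $\rho$. A Poisson variable of mean $\nu$ leaves $[\nu/2-x,\,2\nu+x]$ with probability at most $2e^{-x}$. Thus the number $e(X,T)$ of pairs between opposite sets satisfies

$$
\tfrac12\rho|X||T|-\Lambda(|X|+|T|)\le e(X,T)\le2\rho|X||T|+\Lambda(|X|+|T|)
$$

for all $X,T$, except with probability $2\sum_{x,t\ge1}(Ke^{-\Lambda})^{x+t}=2/9$. The size bound fails with probability at most $1/2$. Fix an outcome satisfying both.

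For (1), let $X$ be the vertices in question. Since $\Lambda\le\rho\mu$, the upper bound gives $\rho\mu|X|\le\Lambda|T|$. For (2), let $X$ be the exceptions. Since $\Delta+\Lambda\le\rho|T|/4$, the lower bound gives $|X|\le4\Lambda/\rho\le\mu$. For (3), the lower bound is positive. ∎

**Procedure.** The planner keeps active losers $P$, active gainers $Y$, and a real scale $M$. Initially $P=I$, $Y=J$, and $M=2K$. Losers leave $P$ by being *pruned* or *retired*, and gainers leave $Y$ by being *dropped*. Let $\theta=(\gamma\delta/10^4)^2$. Phase $h=1,2,\dots$ uses $\eta=\eta_h=\delta/(16h^2)$, so $\sum_h\eta_h<\delta/8$. It has three steps.

1. **Prune.** If $M<1$, stop. Prune all losers with $m_i>M$. If $|P|\le\delta M/4$, halve $M$ and repeat this step.
2. **Test.** Skip this step if $|Y|<8|P|/\eta$. Otherwise give the active losers disjoint blocks of $\lfloor|Y|/|P|\rfloor$ active gainers, and compare each loser with its block. A loser passes if at least half its questions are accepted. If at least half the losers pass, retire those that pass and return to step 1.
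3. **Probe.** Ask the pairs of Lemma 4 with $\mu=\theta M$. Retire each loser with at least $\Delta$ accepted probe pairs. Drop each gainer with at least $\Delta$ rejected probe pairs from the losers just retired. Set $M=\mu$ and start the next phase.

**Retired losers.** At all times, the following holds.

> (R) If $T\subseteq J$ and $|T|\le2M$, at most $\delta|T|/4$ retired losers have all their accepted gainers in $T$.

Each past probe has $\mu\ge M$, so it contributes at most $\eta|T|$ losers by property (1). The losers retired in one test have disjoint sets of at least $|Y|/(4|P|)$ accepted gainers. That test contributes at most $4|P||T|/|Y|$. Within a phase, $Y$ is fixed, every test has $|P|\le\eta|Y|/8$, and each successful test at least halves $|P|$. The tests of a phase thus contribute at most $\eta|T|$. Summing over phases proves (R).

**Dropped gainers.** We also have the following.

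> (D) For each integer $\ell\le2M$, at most $\delta\ell/8$ members of $J_\ell$ have been dropped.

Fix a past probe. A loser with a rejected pair into $J_\ell$ has all its accepted pairs in $J_\ell$. By property (1), this probe retires at most $\eta\ell\le2\mu$ such losers. A member of $J_\ell$ dropped here has at least $\Delta$ pairs into that set. A second use of property (1) bounds these gainers by $\eta\ell$. Summing over phases proves (D).

**Success.** We show by induction that no critical set larger than $M$ is $E$-closed. This holds initially because $|C|\le2K$.

Let $S$ be closed and critical with size $m\le M$, and take $X,T$ from Lemma 2. No member of $X$ has been pruned. By (R) for $S\cap J$ and (D) for $\ell=2m$,

$$
|X\cap P|>3\delta m/4,\qquad|T\cap Y|>3\delta m/4.
$$

If $m>M/2$, then $|P|>\delta M/4$, so step 1 does not halve $M$. If a probe has $\mu<m$, both sets have more than $4\eta\mu$ members. By property (3), it asks a correct pair leaving $S$. Both reductions of $M$ therefore preserve the claim. When $M<1$, Lemma 2 shows that the gate certifies.

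**Few losers survive a probe.** Consider a probe with $\mu\ge1$, and put $q=\lceil32\mu\rceil\le33\mu\le M$. If $q\le|J|$, then (D) gives $|J_q\cap Y|\ge28\mu$ before the probe. By property (2), at most $\mu$ losers of depth at least $q$ remain active. If $q>|J|$, there are no such losers.

After the next pruning, Lemma 3 gives $|P|\le n(q,q)+\mu\le34A\mu$. The bound $|P|\le34AM$ also holds initially and after each halving. It therefore holds at every probe.

**A failed test shrinks $Y$.** Let $M_0=(10^4/\delta)^{3/\gamma}\ge1/\theta$. Suppose a probe follows a failed test and $M\ge M_0$. Then $|Y|\ge8|P|/\eta>32M$, so $M<K$. By the preceding argument and Eq. 5, the number of losers that the probe does not retire is at most

$$
\mu+n(\lfloor M\rfloor,q)\le\big(\theta+12\gamma^{-1}\sqrt{33\theta}+128M^{-\gamma/3}\big)M\le\frac{\delta M}{32}<\frac{|P|}8.
$$

Let $p$ have median depth among the losers that did not pass. At least $|P|/4$ of them have depth at least $q_p$. Each has $|Y|/(4|P|)$ or more rejected gainers in its own block, all outside $N(p)$. Hence $|Y\setminus N(p)|\ge|Y|/16$.

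At least $|P|/4$ losers have depth at most $q_p$. Of these, at least $|P|/8>\delta M/32\ge28\mu$ retire in the probe. All their pairs into $Y\setminus N(p)$ are rejected. By property (2), the probe drops at least $|Y|/16-\mu\ge|Y|/32$ gainers.

**Cost.** Each test costs at most $K$. A successful test at least halves $|P|$, and a failed test is followed by a reduction of $M$. Tests therefore cost $O(K\log K)$ in total.

Let $y_h$ and $M_h\le2K\theta^{h-1}$ be the values of $|Y|$ and $M$ at the probe of phase $h$. That probe costs at most $2\rho|P|y_h=O(Ah^2y_h\Lambda/(\delta\theta))$. If the test before it was skipped, then

$$
y_{h+1}\le y_h=O(Ah^2M_h/\delta)\le A'K(31/32)^h
$$

for some $1\le A'=O(A/\delta)$ independent of $h$. If that test failed and $M_h\ge M_0$, then $y_{h+1}\le31y_h/32$. By induction, $y_h\le A'K(31/32)^{h-1}$ up to and including the first phase $h_0$ with $M_{h_0}<M_0$, or throughout if there is none. At most $\log_2M_0$ probes follow that phase, each with $y_h\le y_{h_0}$. Thus $\sum_hh^2y_h=O(A'K\log^3M_0)$, and the total cost is $\gamma^{-O(1)}K\log K$. ∎

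## D The Randomized Flow Planner

We prove the bound $4L^2/\gamma^2+O(K^{5/3})$. At fixed margin this is $O(K^2/\log^2K)$, since $L\le Z_K$. No question is needed if $R_0\le\varepsilon$. We may therefore assume that every $E^*$-closed set has weight at most $\varepsilon-\gamma$. The planner never pays twice for a pair.

**Buckets.** Select each loser independently with probability $p=K^{-2/3}$, and compare the selected losers with all gainers. The expected cost is at most $K^{4/3}$. Their neighborhoods cut $J$ into consecutive *buckets* of known order. The expected number of buckets is at most $1+K^{1/3}$.

A loser *straddles* bucket $G$ if $N(i)\cap G$ is neither empty nor all of $G$. Fix $j$, and list the losers with $j\notin N(i)$ by non-increasing depth. The $t$th can straddle the bucket of $j$ only if none of the first $t$ was selected. The same holds for losers with $j\in N(i)$, listed by non-decreasing depth. That bucket thus has at most $2/p$ straddlers in expectation. The expected number of pairs joining a bucket to one of its straddlers is at most $2K^{5/3}$.

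**Predictions.** From each bucket $G$, draw $r=\lceil K^{1/3}\rceil$ uniform members and compare them with all losers. The expected cost is $O(K^{5/3})$. A loser with mixed answers straddles $G$, and we compare it with all of $G$. For every other loser, predict its unanimous answer throughout $G$.

The *fringe* of $G$ consists of the members before its first sample or after its last. Its expected size is at most $2|G|/(r+1)$. The expected number of pairs with a fringe gainer is therefore $O(K^{5/3})$. Every wrong prediction involves a fringe gainer and a straddler of its bucket.

**Repairs.** Suppose a pair $(i,j)$ with $j\in G$ is predicted rejected but is accepted. Compare $i$ with all of $G$. The set $N(i)\cap G$ lies in the fringe and contains the first member of $G$. Compare this set with all losers. This exposes every loser with a wrongly predicted rejection in $G$. Compare those losers with all of $G$, which corrects all such predictions.

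A wrongly predicted acceptance is repaired symmetrically, using $G\setminus N(i)$ and the last member of $G$. Each bucket needs at most one repair of each kind. Repairs ask only straddler pairs and fringe pairs, so their total expected cost is $O(K^{5/3})$.

**Search.** Let $H$ contain the pairs currently known or predicted to be accepted. Repeat the following until the gate certifies.

If $L-F(H)\le\varepsilon$, ask the fewer than $2K$ pairs of a maximum flow supported on a forest. Either the gate certifies, or a rejection triggers a repair. This happens at most once per bucket, plus once at the end, and costs $O(K^{4/3})$ in expectation.

Otherwise take an $H$-closed $S$ with $a(S)>\varepsilon$. It cannot contain $J$. Let $G$ be the first bucket not contained in $S$. Any correct pair $(i,j)$ leaving $S$ is wrongly predicted, so $i$ straddles the bucket of $j$. All pairs from $i$ to earlier buckets are in $H$, so those buckets lie in $S$. Hence $j\in G$.

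Let $X$ contain the losers $i\in S$ with $|a(N(i)\setminus S)|>\gamma/2$. Deleting $X$ and adding the remaining losers' nested neighborhoods gives an $E^*$-closed or empty set. Its weight is at least $a(S)-a(X)-\gamma/2$, so $a(X)>\gamma/2$.

Draw $i\in I$ with probability $a_i/L$ and, independently, $j\in G$ with probability $|a_j|/|a(G)|$. Ask the pair if it leaves $S$. Each draw finds an accepted pair with probability at least $\gamma^2/(4L|a(G)|)$. Draw until this happens, then repair $G$. It has no wrongly predicted rejection afterward, so it is never searched again. The searches have total expected cost at most

$$
\sum_G\frac{4L|a(G)|}{\gamma^2}=\frac{4L^2}{\gamma^2}.
$$

This completes the proof of Theorem 1. ∎

## E Proof of the Margin Bounds

Appendices B and C give the upper bounds in parts 1 and 2 of Theorem 2.

**Lower bounds.** The instances of Section 3 cover every $\gamma$ above a constant $\gamma_0(\varepsilon)$. Assume $\gamma\le\gamma_0$ for a sufficiently small $\gamma_0$. Take disjoint lists, and let

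$$
m=\lfloor\min\{K/3,\ x/\gamma\}\rfloor,\qquad k=k'=\lceil(4+9\gamma m)/\varepsilon\rceil,
$$

where $x=1$ for randomized planners and $x=\ln K$ for deterministic ones. Then $m$ is large, $k\le m/2$, and $k=O(x)$.

Let $t<m$ be largest with $Z_m-Z_t>\varepsilon Z_{m+t}$. At $t=\lfloor m/2\rfloor$ the ratio $(Z_m-Z_t)/Z_{m+t}$ tends to $1/3$, so $t\ge\lfloor m/2\rfloor$. Plant gains with $B=\{i_1,\dots,i_m\}$ and $U=\{j_1,\dots,j_t\}$. Then $v(S_0)>\varepsilon$ and $|G|\ge2K/3$. Lemma 1 gives cost $\Omega(mK)$ in both cases.

It remains to check the margin. For $0\le s\le m$ and $0\le u\le k$, put

$$
\phi(s,u)=Z_s-Z_t-\varepsilon Z_{s+t+u}.
$$

Maximality of $t$ gives $\phi(m,0)\le2w_{t+1}\le4w_{3m}$. Lowering $s$ or raising $u$ by one lowers $\phi$ by at least $\varepsilon w_{3m}$.

Let $S$ be $E^*$-closed with positive weight and $s$ losers. If it avoids $X$, then $s\le m-k$, and we set $u=0$. Otherwise it contains $T$, and we set $u=k$. In both cases $s+t+u\le\min\{|S|,3m\}$ and

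$$
\phi(s,u)\le(4-\varepsilon k)w_{3m}\le-9\gamma mw_{3m}\le-\gamma Z_{3m}.
$$

Therefore $a(S)\le Z_s-Z_t\le(\varepsilon-\gamma)Z_{s+t+u}\le(\varepsilon-\gamma)f(|S|)$, as required. The planted gainers enter this bound only through the denominator.

**Arbitrary pairs.** Order $C$ by decreasing gain. Break ties by a fixed order that puts gainers first. Every non-empty prefix is then $E^*$-closed. At most two questions compare two documents in this order and yield an accepted pair from the later one to the earlier one.

A set can be split at any given rank with linearly many deterministic comparisons (Blum et al., 1973). Split $C$ at the ranks $2^s$, largest first, at total cost $O(K)$. Then halve each segment recursively to depth $\lceil\log_2(1/\delta)\rceil$. This costs $O(K\log(2/\gamma))$. Each resulting block is a singleton or has size at most $\delta$ times the number of documents before it.

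Accepted pairs give a directed path from each document to every document in an earlier block. Otherwise some order consistent with the comparisons would reverse the two and change the blocks. Every closed set $S$ thus contains the prefix $S'$ preceding the last block it meets. If that block is a singleton, $S$ is a prefix and $v(S)\le\varepsilon-\gamma$. Otherwise Eq. 4 gives

$$
a(S)\le(\varepsilon-\gamma)f(|S'|)+f(\lfloor\delta|S'|\rfloor)\le\varepsilon f(|S|).
$$

The exact gate certifies, proving part 3. ∎
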